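# Random Matrix Contiguity from Fractional Moments

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The usual way to show that a spike planted in a random matrix cannot be reliably detected is to bound the second moment of the likelihood ratio [Wei16]. This finds the right threshold for a uniformly random spike, but it falls short for many other priors. A bounded moment of any order $p>1$ would give the same conclusion, so each exponent certifies its own threshold $\lambda_p$. How are these thresholds related, and do they reach the true one?

We answer this for Gaussian noise and every prior on the spike, allowing an arbitrarily small fraction of the prior to be discarded before the moment is taken. The threshold $\lambda_p$ is nonincreasing in $p$, but $\sqrt p\,\lambda_p$ is *nondecreasing*, and the factor $\sqrt p$ is optimal. This remains true at $p=1$ if $\lambda_1$ denotes the contiguity threshold. In particular, moments of order close to 1 certify everything strictly below that threshold. (We make no claim about the threshold point itself.) The proof rests on a hypercontractive inequality for Gaussian mixtures.

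We also prove a sharp converse to the $p$-th moment method for models with conditionally independent observations and bounded likelihood ratios, such as sparse random graphs. There, subsampling the data takes the place of weakening the spike.

## 2 Spike Model

We observe $Y=\lambda xx^\top+\frac1{\sqrt n}W$, where $W$ is a GOE matrix with off-diagonal variance 1 and the unit vector $x$ is drawn from a prior. Our argument does not use the rank-one structure, so we work more generally. For each $n$, let $\mu=\mu_n$ be a compactly supported probability measure on a Euclidean space $\mathbb R^{d_n}$. Omitting $n$ from the notation, put
$$\mathbb Q=\mathcal N(0,I),\qquad \mathbb P_{\lambda,v}=\mathcal N(\lambda v,I),\qquad \mathbb P_\lambda=\int \mathbb P_{\lambda,v}\,d\mu(v)$$
for $\lambda\ge0$. The likelihood ratios with respect to $\mathbb Q$ are
$$\ell_{\lambda,v}(y)=\exp\left(\lambda\langle v,y\rangle-\tfrac12\lambda^2\|v\|^2\right),\qquad L_\lambda=\int\ell_{\lambda,v}\,d\mu(v).$$
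The spiked Wigner model is the case $v=\sqrt{n/2}\,xx^\top$, in the space of symmetric matrices with the Frobenius inner product, with observation $\sqrt{n/2}\,Y$. Spiked tensors and spikes of higher rank are covered as well. Gaussian integration gives
$$\mathbb E_{\mathbb Q}[\ell_{\lambda,v}\ell_{\lambda,w}]=e^{\lambda^2\langle v,w\rangle},\qquad \mathbb E_{\mathbb Q}\,\ell_{\lambda,v}^p=e^{p(p-1)\lambda^2\|v\|^2/2}.\tag{1}$$

We write $\mathbb P_\lambda\triangleleft\mathbb Q$ (*contiguity*) if every sequence of events with vanishing $\mathbb Q$-probability also has vanishing $\mathbb P_\lambda$-probability. This rules out any test whose error probability tends to 0. The basic result is the following.

**Theorem 2.1** ([MRZ15, Wei16])**.** *In the spiked Wigner model with $x$ uniform on the sphere, if $\lambda<1$ then $\mathbb E_{\mathbb Q}L_\lambda^2$ is bounded in $n$, and so $\mathbb P_\lambda\triangleleft\mathbb Q$.*

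This is sharp, since the top eigenvalue reveals the spike when $\lambda>1$ [FP07]. For other priors the second moment can diverge too early, and two repairs are in use. One conditions on the spike being typical [BMNN16, PWBM18]. The other conditions on an event that also involves the noise [PWB16, BMV+16]. The second was introduced because the first loses a factor of $\sqrt2$ in several limiting regimes. For bounded i.i.d. priors the exact threshold was found by spin glass methods [EKJ18]. We will see that, in principle, the first repair always suffices if the exponent is lowered.

## 3 Contiguity and Moments

Let $L^A_\lambda$ denote the likelihood ratio of the conditioned prior $\mu(\,\cdot\mid A)$.

**Definition 3.1.** For $p>1$, the *$p$-th moment method succeeds at $\lambda$* if for every $\varepsilon\in(0,1)$ there are sets $A_n$ with
$$\mu_n(A_n)\ge1-\varepsilon\qquad\text{and}\qquad\sup_n\,\mathbb E_{\mathbb Q}\big(L_\lambda^{A_n}\big)^p<\infty.$$
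Let $\lambda_p\in[0,\infty]$ be the supremum of such $\lambda$. Let $\lambda_1$ be the supremum of those $\lambda$ for which $\mathbb P_\lambda\triangleleft\mathbb Q$.

Success implies contiguity, because Hölder's inequality gives
$$\mathbb P_\lambda(E)\le\mu(A^c)+\|L^A_\lambda\|_{L^p(\mathbb Q)}\,\mathbb Q(E)^{1-1/p}.\tag{2}$$
It also implies success for every smaller exponent, so $\lambda_p$ is nonincreasing on $[1,\infty)$.

No converse can hold without conditioning. If we give the uniform prior an atom of mass $1/n$, contiguity is unaffected, but by (1) every moment of order $p>1$ diverges for every $\lambda>0$.

**Theorem 3.2** (main)**.** *Let $\{\mu_n\}$ be any sequence of compactly supported priors, and let $p>1$.*

*(a) If $\mathbb P_{\lambda'}\triangleleft\mathbb Q$, then the $p$-th moment method succeeds at every $\lambda<\lambda'/\sqrt p$.*

*(b) If $1<q\le p$ and the $q$-th moment method succeeds at $\lambda'$, then the $p$-th moment method succeeds at $\lambda'\sqrt{q/p}$.*

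*Consequently*
$$\sqrt{q/p}\;\lambda_q\le\lambda_p\le\lambda_q\quad(1\le q\le p),\qquad\text{and}\qquad\lim_{p\downarrow1}\lambda_p=\lambda_1.$$

*(c) The lower bound is optimal for all exponents at once. For each $\lambda_*\in(0,1)$ there is a spiked Wigner model with $\lambda_p=\lambda_*/\sqrt p$ for every $p\ge1$.*

The upper bound is attained too: for the uniform prior, $\lambda_p=1$ for $1\le p\le2$. The case $(p,q)=(2,1)$ accounts for the factor $\sqrt2$ mentioned above. Our main interest is in non-integer exponents, where the moment cannot be expanded over independent copies of the spike.

The classical tool for comparing exponents is Nelson's hypercontractivity theorem [Nel73]. Lowering $\lambda$ applies the Ornstein–Uhlenbeck semigroup to $L_\lambda$, so that theorem gives $\lambda_p\ge\sqrt{(q-1)/(p-1)}\,\lambda_q$. This bound degenerates as $q\downarrow1$. The better ratio $q/p$ is known for holomorphic functions [Jan83], and for log-subharmonic functions when the semigroup is replaced by dilation [GKLZ08]. Neither setting covers the passage from $L_{\lambda'}$ to $L_\lambda$.

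Part (a) has precedents in particular models. For log-correlated Gaussian multiplicative chaos, the $p$-th moment threshold is the critical parameter divided by $\sqrt p$ [Kah85]. For directed polymers in a bounded environment, weak disorder implies a bounded moment of some order $p>1$ [Jun22]. For arbitrary priors, Shamov [Sha16] showed in an infinite-dimensional setting that absolute continuity gives the overlap $\langle v,w\rangle$ all polynomial moments under an equivalent prior.

For symmetric priors no conditioning is needed, and contiguity improves to a power law. Call $\mu$ *transitive* if it is preserved by a group of orthogonal maps that acts transitively on its support. Examples include spikes that are uniform on the sphere, on the sign vectors, or on the sign vectors of a given sparsity.

**Corollary 3.3.** *Suppose every $\mu_n$ is transitive, $0<\lambda<\lambda_1$, and $0<\gamma<1-\lambda^2/\lambda_1^2$. Then there is a constant $C$ such that*
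$$\mathbb P_\lambda(E)\le C\,\mathbb Q(E)^\gamma$$
*for all $n$ and all events $E$. For some transitive spiked Wigner models this fails for every $\gamma>1-\lambda^2/\lambda_1^2$.*

Thus a test with false alarm probability $\alpha$ has power at most $C\alpha^\gamma$, even when $\alpha$ is exponentially small in $n$.

Finally we leave the Gaussian setting. Fix $B>1$. A *$B$-bounded model* consists, for each $n$, of a hidden variable $x\sim\mu_n$ and observations $Y_1,\dots,Y_m$, where $m$ may depend on $n$ and all spaces are standard Borel. The two hypotheses are:

- $\mathbb Q$: the $Y_j$ are independent with laws $\mathbb Q_j$.
- $\mathbb P$: given $x$, the $Y_j$ are independent with laws $\mathbb P_{x,j}$, where $d\mathbb P_{x,j}/d\mathbb Q_j\le B$.

In the *$t$-subsampled* model, under either hypothesis, each observation is kept independently with probability $t$ and is otherwise replaced by a blank. Success of the $p$-th moment method is defined as before. Put
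$$f_r(z)=\frac{z^r-1-r(z-1)}{r-1}\quad(r>0,\ r\neq1),\qquad f_1(z)=z\log z-z+1.$$

**Theorem 3.4.** *Let $p>1$. If $\mathbb P\triangleleft\mathbb Q$ in a $B$-bounded model, then the $p$-th moment method succeeds for the $t$-subsampled model whenever*
$$t<\frac{f_1(B)}{f_p(B)}.$$
*For every $p>1$ and $B>1$, this constant cannot be increased.*

The constant tends to 1 as $p\downarrow1$. As $B\downarrow1$ it tends to $1/p$, in agreement with Theorem 3.2.

For example, suppose the null model is the random graph $G(n,d/n)$, and the planted model includes the edge $ij$ with probability $\kappa_{ij}(x)\,d/n$, where $0\le\kappa_{ij}\le B$. This covers sparse stochastic block models, and it is $B$-bounded for large $n$. Reading blanks as non-edges turns the subsampled model into the model with parameter $td$, and by Jensen's inequality this cannot increase the $p$-th moment. So moments of order close to 1 also reach the contiguity threshold in $d$.

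## 4 Proof of Main Result

Write $\mathrm{KL}$ for relative entropy, and $D_r(P\|Q)=\frac1{r-1}\log\mathbb E_Q(dP/dQ)^r$ for the Rényi divergence. Parts (a) and (b) of Theorem 3.2 both come from one inequality. It is essential that the inequality allows $q<1$.

**Lemma 4.1.** *Let $\mu$ be compactly supported. Let $p>1$ and $0<q\le p$ with $q\ne1$, and let $\lambda,\lambda'>0$ satisfy $p\lambda^2=q\lambda'^2$. Then*
$$\mathbb E_{\mathbb Q}L_\lambda^p\le\int\Big(\mathbb E_{\mathbb P_{\lambda',v}}L_{\lambda'}^{\,q-1}\Big)^{\frac{p-1}{q-1}}d\mu(v).\tag{3}$$

Equality holds for a point mass. For a transitive prior the inner expectation does not depend on $v$, and (3) reads $D_p(\mathbb P_\lambda\|\mathbb Q)\le D_q(\mathbb P_{\lambda'}\|\mathbb Q)$.

We follow Gross [Gro75] in differentiating in the exponent and using the logarithmic Sobolev inequality. However, we apply that inequality *conditionally on the spike*. This would leave an uncontrolled entropy term for the spike itself, which we remove by reweighting the prior along the way.

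*Proof.* **Reduction to finite support.** Take finitely supported priors $\mu^{(k)}\to\mu$ weakly, all supported in one ball. Their likelihood ratios converge pointwise. These ratios, and the functions $\ell_{\lambda',v}$ for $v$ in the ball, lie between $e^{-C(1+\|y\|)}$ and $e^{C(1+\|y\|)}$. By dominated convergence, the left side of (3) converges, and the inner expectation converges uniformly in $v$ to a positive continuous function. So we may assume $\mu=\sum_{i=1}^N\mu_i\delta_{v_i}$ with all $\mu_i>0$.

**An interpolating quantity.** Fix a probability vector $\pi$ with positive entries, to be chosen later. Let $H=\{\theta\in\mathbb R^N:\sum_i\pi_i\theta_i=0\}$. For $r>0$ put $\tau=p\lambda^2/r$, and abbreviate $\mathbb P_i=\mathbb P_{\sqrt\tau,v_i}$ and $\ell_i=\ell_{\sqrt\tau,v_i}$. Note that $\sqrt\tau=\lambda$ at $r=p$, and $\sqrt\tau=\lambda'$ at $r=q$. For $\theta\in H$ let
$$Z=\sum_i\pi_ie^{\theta_i}\ell_i,\qquad S=S(r,\theta)=\mathbb E_{\mathbb Q}Z^r,\qquad S_i=\mathbb E_{\mathbb P_i}Z^{r-1}.$$
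For $r\ne1$ define
$$\Psi(r)=\frac1{r-1}\min_{\theta\in H}\log S(r,\theta).$$

The function $\log S$ is smooth in $(r,\theta)$, and it is convex in $\theta$ by Hölder's inequality. Keeping only one term of $Z$ shows that $\log S\ge r\max_i\theta_i-C$, locally uniformly in $r$. Hence minimizers exist and stay in a compact set as $r$ ranges over a compact subset of $(0,\infty)$. It follows that $\Psi$ is locally Lipschitz away from $r=1$.

The partial derivatives $\partial_{\theta_i}\log S=r\pi_ie^{\theta_i}S_i/S$ sum to $r$. So $\theta\in H$ is a minimizer exactly when
$$e^{\theta_i}S_i=S\quad\text{for all }i.\tag{4}$$
At a minimizer, define probability measures $d\nu=Z^r\,d\mathbb Q/S$ and $d\nu_i=Z^{r-1}d\mathbb P_i/S_i$. Then (4) gives
$$\nu=\sum_i\pi_i\nu_i,\qquad\sum_i\pi_i\log S_i=\log S.\tag{5}$$

**$\Psi$ is nonincreasing.** Let $r\neq1$ be a point where $\Psi$ is differentiable, and let $\theta$ be a minimizer there. The function $s\mapsto\log S(s,\theta)$ touches $(s-1)\Psi(s)$ from above at $s=r$. We may therefore compute $\Psi'(r)$ by differentiating $(r-1)^{-1}\log S$ with $\theta$ held fixed. There are two contributions.

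Varying the exponent with $\tau$ fixed gives, by (5),
$$\frac{(r-1)\,\mathbb E_\nu\log Z-\log S}{(r-1)^2}=\frac1{(r-1)^2}\sum_i\pi_i\,\mathrm{KL}(\nu_i\|\mathbb P_i).$$

To vary $\tau$, note that under $\mathbb Q$ the variable $Z$ has the law of the martingale $\sum_i\pi_ie^{\theta_i}\exp(\langle v_i,\beta_\tau\rangle-\tau\|v_i\|^2/2)$, where $\beta$ is a standard Brownian motion. Itô's formula gives
$$\partial_\tau\log S=\frac{r(r-1)}2\,\mathbb E_\nu\Big\|\frac1Z\sum_i\pi_ie^{\theta_i}\ell_iv_i\Big\|^2=\frac{r(r-1)}{2\tau}\,\mathbb E_\nu\|\nabla\log Z\|^2.$$
Since $d\tau/dr=-\tau/r$, the two contributions add up to
$$\Psi'(r)=\sum_i\pi_i\left[\frac{\mathrm{KL}(\nu_i\|\mathbb P_i)}{(r-1)^2}-\frac12\,\mathbb E_{\nu_i}\|\nabla\log Z\|^2\right].$$
Each $\mathbb P_i$ is Gaussian with identity covariance, so the logarithmic Sobolev inequality [Gro75] states that
$$\mathrm{KL}(\nu_i\|\mathbb P_i)\le\frac12\,\mathbb E_{\nu_i}\Big\|\nabla\log\frac{d\nu_i}{d\mathbb P_i}\Big\|^2=\frac{(r-1)^2}2\,\mathbb E_{\nu_i}\|\nabla\log Z\|^2.$$
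Thus $\Psi$ is nonincreasing on $(0,1)$ and on $(1,\infty)$.

To cross $r=1$, let $g(r)=\log S(r,0)$, which is smooth and vanishes at 1. We have $\Psi(r)\le g(r)/(r-1)$ for $r>1$, and $\Psi(r)\ge g(r)/(r-1)$ for $r<1$. Hence $\Psi(1+)\le g'(1)\le\Psi(1-)$. In all cases,
$$\Psi(p)\le\Psi(q).\tag{6}$$

**The value at $p$.** Now choose
$$\pi_i=\mu_i\,\frac{\mathbb E_{\mathbb P_{\lambda,v_i}}L_\lambda^{p-1}}{\mathbb E_{\mathbb Q}L_\lambda^p},\qquad K=\mathrm{KL}(\pi\|\mu).$$
The vector $\theta_i=K+\log(\mu_i/\pi_i)$ lies in $H$. At $r=p$ it gives $Z=e^KL_\lambda$ and satisfies (4). Therefore
$$(p-1)\Psi(p)=pK+\log\mathbb E_{\mathbb Q}L_\lambda^p.\tag{7}$$

**The value at $q$.** Take $r=q$, and put $h_i=\frac1{q-1}\log\mathbb E_{\mathbb P_i}L_{\lambda'}^{q-1}$. The ratio $Z/L_{\lambda'}$ is the average of the numbers $\pi_ie^{\theta_i}/\mu_i$ with the posterior weights $\mu_i\ell_i/L_{\lambda'}$. Apply Jensen's inequality to $z\mapsto z^q$, multiply by $L_{\lambda'}^q$, and integrate against $\mathbb Q$. This gives $S(q,\theta)\le T(\theta)$ if $q>1$, and $S(q,\theta)\ge T(\theta)$ if $q<1$, where
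$$T(\theta)=\sum_i\pi_i\exp\left(q\theta_i+(q-1)\Big(h_i+\log\frac{\pi_i}{\mu_i}\Big)\right).$$
By Jensen's inequality again,
$$\min_H\log T=(q-1)\Big(\sum_i\pi_ih_i+K\Big),$$
with the minimum attained when all the exponents are equal. Dividing by $q-1$, we obtain in both cases
$$\Psi(q)\le\sum_i\pi_ih_i+K.\tag{8}$$

Combining (6), (7) and (8), and then using concavity of the logarithm,
$$\log\mathbb E_{\mathbb Q}L_\lambda^p\le(p-1)\sum_i\pi_ih_i-K\le\log\sum_i\mu_ie^{(p-1)h_i}.$$
This is (3). ☐

### 4.1 Proof of Theorem 3.2

**Part (a).** We may assume $\lambda>0$. Put $q=p\lambda^2/\lambda'^2\in(0,1)$, and fix $\varepsilon\in(0,1)$.

There is a constant $M$ such that $\mathbb P_{\lambda'}(L_{\lambda'}>M)\le\varepsilon/2$ for all $n$. Otherwise, along some sequence $n_k\to\infty$, the events $\{L_{\lambda'}>k\}$ would have $\mathbb P_{\lambda'}$-probability above $\varepsilon/2$. They have $\mathbb Q$-probability at most $1/k$, so this would contradict contiguity. Let
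$$A=\{v:\mathbb P_{\lambda',v}(L_{\lambda'}\le M)\ge1/2\}.\tag{9}$$
By Markov's inequality $\mu(A)\ge1-\varepsilon$, and so $L^A_{\lambda'}\le L_{\lambda'}/(1-\varepsilon)$. Since $q-1<0$, every $v\in A$ satisfies
$$\mathbb E_{\mathbb P_{\lambda',v}}\big(L^A_{\lambda'}\big)^{q-1}\ge\frac12\Big(\frac M{1-\varepsilon}\Big)^{q-1}.$$
Apply Lemma 4.1 to $\mu(\,\cdot\mid A)$. The outer exponent in (3) is negative, so
$$\mathbb E_{\mathbb Q}\big(L^A_\lambda\big)^p\le2^{\frac{p-1}{1-q}}\Big(\frac M{1-\varepsilon}\Big)^{p-1}.$$
This bound does not depend on $n$.

**Part (b).** We may assume $\lambda'>0$. Put $\lambda=\lambda'\sqrt{q/p}$. Choose $A$ with $\mu(A)\ge1-\varepsilon$ and $\mathbb E_{\mathbb Q}(L^A_{\lambda'})^q\le C$ for all $n$. This moment is the average of $\mathbb E_{\mathbb P_{\lambda',v}}(L^A_{\lambda'})^{q-1}$ over $v\sim\mu(\,\cdot\mid A)$. Hence the set
$$A'=\big\{v\in A:\mathbb E_{\mathbb P_{\lambda',v}}(L^A_{\lambda'})^{q-1}\le C/\varepsilon\big\}$$
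has $\mu(A'\mid A)\ge1-\varepsilon$. In particular $\mu(A')\ge1-2\varepsilon$ and $L^{A'}_{\lambda'}\le L^A_{\lambda'}/(1-\varepsilon)$. Lemma 4.1 for $\mu(\,\cdot\mid A')$ gives
$$\mathbb E_{\mathbb Q}\big(L_\lambda^{A'}\big)^p\le(1-\varepsilon)^{1-p}\,(C/\varepsilon)^{\frac{p-1}{q-1}}.$$
This proves (b). The statements about thresholds follow by taking suprema over $\lambda'$.

**Part (c).** We use a linear code to build a prior that behaves like the random energy model [Der81]. Let $k=\lfloor n\lambda_*^2/(4\log2)\rfloor$ and $N=2^k$. Given $G\in\mathbb F_2^{n\times k}$, let the spike be
$$x_u=\frac1{\sqrt n}\big((-1)^{(Gu)_j}\big)_{j\le n},\qquad u\text{ uniform in }\mathbb F_2^k.$$
Conjugation by the diagonal matrices $\operatorname{diag}(\sqrt n\,x_u)$ shows that this prior is transitive.

If $G$ is uniformly random and $u\ne w$, then $n\langle x_u,x_w\rangle$ is a sum of $n$ independent signs. With $\xi\sim\mathcal N(0,1)$,
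$$\mathbb E_G\exp\Big(\frac{n\lambda_*^2}2\langle x_u,x_w\rangle^2\Big)=\mathbb E\cosh^n\Big(\frac{\lambda_*\xi}{\sqrt n}\Big)\le\mathbb E\,e^{\lambda_*^2\xi^2/2}=(1-\lambda_*^2)^{-1/2}.$$
So we can fix $G$ such that
$$\frac1{N^2}\sum_{u\ne w}\exp\Big(\frac{n\lambda_*^2}2\langle x_u,x_w\rangle^2\Big)\le(1-\lambda_*^2)^{-1/2}.\tag{10}$$

Let $\lambda<\lambda_*$. Write $\ell_u$ for the likelihood ratio of the spike $x_u$, and set $\bar L=N^{-1}\sum_u\ell_u\mathbf 1\{\ell_u\le N\}$. When $x_u$ is planted, $\log\ell_u$ has law $\mathcal N(n\lambda^2/4,\,n\lambda^2/2)$, while $\log N=n\lambda_*^2/4+O(1)$. Thus $\mathbb E_{\mathbb Q}|L_\lambda-\bar L|\to0$.

The diagonal terms of $\mathbb E_{\mathbb Q}\bar L^2$ sum to at most 1, and the other terms are bounded by (1) and (10). By Cauchy–Schwarz, $\mathbb P_\lambda(E)\le o(1)+C\sqrt{\mathbb Q(E)}$. Hence $\lambda_1\ge\lambda_*$.

On the other hand, any conditioned prior is given by weights $a_u\ge0$ that sum to 1. For every $\lambda$ and every $p>1$,
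$$\mathbb E_{\mathbb Q}\Big(\sum_ua_u\ell_u\Big)^p\ge\sum_ua_u^p\,\mathbb E_{\mathbb Q}\ell_u^p\ge N^{1-p}e^{p(p-1)n\lambda^2/4}.\tag{11}$$
This diverges when $p\lambda^2>\lambda_*^2$. Together with part (a), we get $\lambda_*\le\lambda_1\le\sqrt p\,\lambda_p\le\lambda_*$. ☐

### 4.2 Proof of Corollary 3.3

Put $p=1/(1-\gamma)$, so that $\sqrt p\,\lambda<\lambda_1$. Choose $\lambda'>\sqrt p\,\lambda$ with $\mathbb P_{\lambda'}\triangleleft\mathbb Q$. By transitivity, the probability in (9) is the same for all $v$ in the support of $\mu$. Since $A$ has positive mass, it has full mass. So $\|L_\lambda\|_{L^p(\mathbb Q)}$ is bounded, and (2) gives the inequality.

For sharpness, suppose the inequality holds with some exponent $\gamma$, which we may take to be below 1. Applying it to $E=\{L_\lambda>s\}$ gives
$$\mathbb Q(L_\lambda>s)\le(C/s)^{1/(1-\gamma)}.$$
Hence all moments of order below $1/(1-\gamma)$ are bounded. For the prior of part (c), the bound (11) then forces $\gamma\le1-\lambda^2/\lambda_1^2$. ☐

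### 4.3 Proof of Theorem 3.4

Here we exchange the observations one at a time. The telescoping step goes back to Csiszár and Körner [CK78], and it is the standard way to tensorize a comparison of channels (see [PW17]).

**One observation.** We may assume $t>0$. By continuity, choose $q\in(0,1)$ with $tf_p(B)\le f_q(B)$. We claim that $g=f_q-tf_p$ is nonnegative on $[0,B]$.

We have $g(1)=g'(1)=0$. Also $g''(z)=z^{q-2}(q-tpz^{p-q})$ changes sign once, from positive to negative, at some point $z_0$. If $z_0\le1$, then $g(B)<0$, which is false. So $z_0>1$, and convexity gives $g\ge0$ on $[0,z_0]$. If $B>z_0$, concavity then gives $g\ge0$ on $[z_0,B]$. This proves the claim.

Use tildes for the subsampled model. For any law $\rho$ of $x$, put $\mathbb P_{\rho,j}=\int\mathbb P_{x,j}\,d\rho(x)$, and let $z=d\mathbb P_{\rho,j}/d\mathbb Q_j\in[0,B]$. Using $\log(1+s)\le s$ in the first and last steps,
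$$D_p(\tilde{\mathbb P}_{\rho,j}\|\tilde{\mathbb Q}_j)\le t\,\mathbb E_{\mathbb Q_j}f_p(z)\le\mathbb E_{\mathbb Q_j}f_q(z)\le D_q(\mathbb P_{\rho,j}\|\mathbb Q_j).\tag{12}$$

We also need the standard variational bounds for Rényi divergences. Suppose $dP/dQ$ is bounded and $\mathrm{KL}(R\|P)<\infty$. Apply the inequality $\mathbb E_RF\le\mathrm{KL}(R\|P)+\log\mathbb E_Pe^F$ to $F=(r-1)\log(dP/dQ)$, with $r=p$ and with $r=q$. This yields
$$D_q(P\|Q)-\frac q{1-q}\mathrm{KL}(R\|P)\;\le\;\mathrm{KL}(R\|Q)\;\le\;D_p(P\|Q)+\frac p{p-1}\mathrm{KL}(R\|P).\tag{13}$$

**Two modified samples.** Fix $\varepsilon\in(0,1)$, and let $\mathbb P_x=\bigotimes_j\mathbb P_{x,j}$. Choose $M$ and $A$ as in (9), using the likelihood ratio of the full model. Let $\Gamma$ be the event that this ratio is at most $M$. Now replace $\mu$ by $\mu(\,\cdot\mid A)$, and let $\mathbb P$, $L$ and $\tilde L$ refer to the new prior. Then $L\le M':=M/(1-\varepsilon)$ on $\Gamma$, and $\mathbb P_x(\Gamma)\ge1/2$ for $\mu$-almost every $x$. We must bound $S=\mathbb E_{\tilde{\mathbb Q}}\tilde L^p$.

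Draw $(X,U)$ from the probability measure
$$S^{-1}\tilde L(u)^{p-1}\,\mu(dx)\,\tilde{\mathbb P}_x(du).$$
Given $(X,U)$, draw $V$ from $\mathbb P_X(\,\cdot\mid\Gamma)$. Thus $U$ and $V$ are independent given $X$. Writing $\mathcal L$ for laws, put
$$K=\mathrm{KL}(\mathcal L(X)\|\mu),\qquad a=\mathbb E\,\mathrm{KL}(\mathcal L(U|X)\|\tilde{\mathbb P}_X),\qquad b=\mathbb E\,\mathrm{KL}(\mathcal L(V|X)\|\mathbb P_X)\le\log2.$$
Let $\Delta_j$ be the relative entropy of $(U_1,\dots,U_j,V_{j+1},\dots,V_m)$ with respect to the corresponding product of null laws. All these quantities are finite, because the densities defining $(X,U,V)$ are bounded for each $n$.

By construction,
$$K+a=(p-1)\,\mathbb E\log\tilde L(U)-\log S,\qquad\Delta_m=p\,\mathbb E\log\tilde L(U)-\log S.$$
Eliminating the expectation gives
$$\log S=(p-1)\Delta_m-p(K+a).\tag{14}$$
By data processing and the chain rule,
$$\Delta_0=\mathrm{KL}(\mathcal L(V)\|\mathbb P)+\mathbb E\log L(V)\le K+b+\log M'.\tag{15}$$

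**Telescoping.** Let $T_j=(U_{<j},V_{>j})$ and $\rho=\mathcal L(X|T_j)$. The chain rule gives
$$\Delta_j-\Delta_{j-1}=\mathbb E\Big[\mathrm{KL}(\mathcal L(U_j|T_j)\|\tilde{\mathbb Q}_j)-\mathrm{KL}(\mathcal L(V_j|T_j)\|\mathbb Q_j)\Big].$$
Bound the first term from above using (13) with $P=\tilde{\mathbb P}_{\rho,j}$. Bound the second from below using (13) with $P=\mathbb P_{\rho,j}$. By (12), the difference of the two Rényi terms is at most zero, so
$$\Delta_j-\Delta_{j-1}\le\frac p{p-1}\,\mathbb E\,\mathrm{KL}(\mathcal L(U_j|T_j)\|\tilde{\mathbb P}_{\rho,j})+\frac q{1-q}\,\mathbb E\,\mathrm{KL}(\mathcal L(V_j|T_j)\|\mathbb P_{\rho,j}).$$
By joint convexity of relative entropy, and the independence of $U$ and $V$ given $X$, these two expectations are at most
$$\mathbb E\,\mathrm{KL}(\mathcal L(U_j|X,U_{<j})\|\tilde{\mathbb P}_{X,j})\qquad\text{and}\qquad\mathbb E\,\mathrm{KL}(\mathcal L(V_j|X,V_{>j})\|\mathbb P_{X,j}).$$
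By the chain rule, these sum over $j$ to $a$ and $b$ respectively. Hence
$$\Delta_m\le\Delta_0+\frac p{p-1}\,a+\frac q{1-q}\,b.$$
Substituting this and (15) into (14), the terms containing $a$ cancel, and
$$\log S\le(p-1)\Big(\log M'+\frac{\log2}{1-q}\Big)-K.$$
Since $K\ge0$, the moment is bounded uniformly in $n$.

**Sharpness.** Fix $\delta>0$ and take $n>B$. The observations are $N=\lceil e^{(1+\delta)nf_1(B)}\rceil$ blocks of $n^2$ bits each. Under $\mathbb Q$, every bit equals 1 with probability $1/n$. Under $\mathbb P$, this probability is raised to $B/n$ in one uniformly random block. This model is $B$-bounded.

The likelihood ratio $z$ of one planted bit satisfies $\mathbb E_{\mathbb Q}f_r(z)=f_r(B)/n+O(n^{-2})$. When a block is planted, its log-likelihood ratio therefore has mean $nf_1(B)+O(1)$, and its variance is $O(n)$. Different blocks are independent under $\mathbb Q$, so the truncation used for Theorem 3.2(c) shows that $\mathbb P\triangleleft\mathbb Q$.

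As in (11), after any conditioning of the prior, the subsampled $p$-th moment is at least
$$N^{1-p}\big(1+t(p-1)\mathbb E_{\mathbb Q}f_p(z)\big)^{n^2}=\exp\Big((p-1)n\big[tf_p(B)-(1+\delta)f_1(B)\big]+O(1)\Big).$$
If $t>f_1(B)/f_p(B)$, this diverges once $\delta$ is small enough. ☐
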